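# Estimation of K Given DCT Coefficients from (1+δ)K Support-Independent Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the estimation of $K$ discrete cosine transform (DCT) coefficients of a nonsparse signal of length $N$ from $M$ samples. The coefficient positions are known to the estimator, but not when the samples are chosen. Uniformly random sampling may need about $K\ln K$ samples, and earlier structured sampling needs an unspecified constant multiple of $K$. We construct a random pattern of at most $(1+\delta)K$ samples, for any $\delta>0$. For every set of positions, outside an event of probability $\varepsilon$, the mean square error is at most a constant times the energy of the other coefficients. The constant is very large, but depends only on $\delta$, $\varepsilon$, and $N/\varphi(N)$, where $\varphi$ is Euler's function. This ratio is bounded for primes and for all lengths $2^a3^b5^c$. A lower bound shows that $K+o(K)$ samples cannot give a bounded constant when $K\to\infty$, $M\le N/2$, and $\varepsilon\le1/4$. For white remaining coefficients and $\min\{M,N-M\}$ a large multiple of $K$, a related pattern asymptotically achieves the error formula of Stanković and Brajović for every set of positions.**

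***Index Terms*—Compressed sensing, discrete cosine transform, lower bounds, sampling design, set query.**

## I. Introduction

Audio frames and many other signals have most of their energy in a few DCT coefficients. When the positions of these coefficients (the support) are known, their values can be estimated from a subset of the samples. The remaining coefficients then act as a disturbance. For $M$ randomly positioned samples, Stanković and Brajović [1] give the error energy in the $K$ estimated coefficients as

$$f(M)\,E_r,\qquad f(M)=\frac{K(N-M)}{M(N-1)},\tag{1}$$

where $E_r$ is the energy of the remaining coefficients. Their analysis models the support as random and, in effect, replaces a Gram matrix by its mean. They also raise the possibility of designing the sampling positions.

Formula (1) suggests that an error of order $E_r$ is available as soon as $M$ is about $K$, with samples that are unrelated to the support. We ask how far this can be made true for every support.

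The two simplest kinds of sampling fall short. Uniformly random positions need order $K\log K$ samples for some supports [2], [3]. Fixed positions need a number proportional to $N$ [4].

If the samples may depend on the support, $O(K)$ of them suffice [5], [6]. Dolbeault and Chkifa [7] showed that any fixed oversampling ratio above one is then enough. These methods do not apply if the support becomes known only after the samples have been stored.

Estimation from support-independent measurements is called the set query problem. Price [8] solved it with $O(K)$ general linear measurements. The closest earlier result is due to Kapralov [3], for the discrete Fourier transform (DFT) of power-of-two length. He obtains an error of at most $\alpha E_r$ with probability $4/5$ from $O(K/\alpha)$ samples, provided that the signal-to-noise ratio is polynomial in $N$. That analysis needs a sufficiently large constant in the sample count.

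In several dimensions, multiple rank-1 lattices use order $K\log K$ samples [9]. Universal sampling sets [10], [11] work at any density above the critical one, but their stability constants depend on the spectrum.

Our main result is that any oversampling ratio above one suffices without knowledge of the support. The error constant is independent of $K$, the support, and the signal-to-noise ratio. It depends on the oversampling, the failure probability, and $N/\varphi(N)$. Together with a lower bound, this identifies one sample per coefficient as the exact threshold when $N/\varphi(N)$ is bounded. The proof also covers the DFT and Fourier series in any dimension. Unlike [3], we make no claim about running time.

Several ingredients are known. Random dilation of the spectrum comes from sparse Fourier algorithms [12], and the use of shrinking rounds follows [8] and [3]. Second moments of random dilates were used in [13]. Splitting a set of frequencies into well-separated classes is classical in nonharmonic Fourier analysis [14]. We combine these with a rank argument that cancels an arbitrary small set of crowded frequencies exactly. We also use the mirror symmetry of the DCT to halve the number of samples.

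Section II fixes the notation. Section III presents the sampling pattern, the main theorem, and the lower bound. Section IV treats large oversampling, and Section V treats least squares with additive noise. The appendices contain the main proof and the algorithm.

## II. Basic Definitions

A real signal of length $N$ is written in the orthonormal DCT-II basis as

$$x(n)=\sum_{k=0}^{N-1}X(k)\phi_k(n),\qquad \phi_k(n)=a_k\cos\frac{\pi(2n+1)k}{2N},\tag{2}$$

with $a_0=\sqrt{1/N}$ and $a_k=\sqrt{2/N}$ otherwise. Formula (2) defines $x(n)$ for all integers $n$, and $x(n+2N)=x(n)=x(-1-n)$. Every integer position therefore refers to one of the $N$ samples.

Let $\mathbf K$ be any set of $K$ coefficient positions. The vector of true coefficients on $\mathbf K$ is $\mathbf X_T$, and its estimate is $\mathbf X_K$. The *tail* is $r=\sum_{k\notin\mathbf K}X(k)\phi_k$, with energy $E_r$. A random tail is called *white* if its coefficients are uncorrelated, with zero mean and equal variances.

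For a set $\mathbf M$ of sample positions, the matrix $[\phi_k(n)]_{n\in\mathbf M,\,0\le k<N}$ has orthonormal rows. Its columns indexed by $\mathbf K$ form $\mathbf A_{MK}$. The least squares estimate from the sample vector $\mathbf y$ is

$$\mathbf X_K=(\mathbf A_{MK}^T\mathbf A_{MK})^{-1}\mathbf A_{MK}^T\mathbf y.\tag{3}$$

We write $\tau=\operatorname{tr}(\mathbf A_{MK}^T\mathbf A_{MK})^{-1}$, with $\tau=\infty$ in the singular case.

A *strategy with budget $M$* is a random experiment that produces a set $\mathbf M$ of at most $M$ positions. It may depend on the numbers $N$ and $K$, but not on $\mathbf K$ or $x$. An estimator sees the outcome of the experiment, the set $\mathbf K$, and the samples.

The strategy has *error factor $C$ at level $\varepsilon$* if, for every $\mathbf K$, there are an estimator and an event $\mathcal G$ of probability at least $1-\varepsilon$ such that

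$$\mathbb E\{\|\mathbf X_K-\mathbf X_T\|_2^2\mid\mathcal G\}\le C\,E_r\quad\text{for every signal }x.\tag{4}$$

The event $\mathcal G$ may depend on $\mathbf K$, but not on $x$. In particular, signals with $E_r=0$ are recovered exactly on $\mathcal G$.

The signal length enters our constants only through

$$\kappa=\frac{2N}{\varphi(2N)}=\prod_{\text{primes }p\,\mid\,2N}\Big(1-\frac1p\Big)^{-1}\le\frac{2N}{\varphi(N)}.\tag{5}$$

We have $\kappa=2$ for powers of two, $\kappa\le3$ for primes, and $\kappa\le15/4$ for $N=2^a3^b5^c$.

## III. Reduced Set of Observations Near the Critical Rate

*Theorem 1:* Assume that $1\le K\le N$ and $0<\delta,\varepsilon\le1/2$. There is a strategy with at most $(1+\delta)K$ samples that has an error factor $C\ge1$ at level $\varepsilon$, where

$$\ln C\le c_0\Big(\frac{\kappa}{\delta\varepsilon}\Big)^{8}\tag{6}$$

and $c_0$ is an absolute constant. The estimator is linear in the samples.

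Appendix A contains the proof. The strategy itself is simple. Put

$$B=\Big\lfloor\Big(1+\frac\delta2\Big)K\Big\rfloor,\quad \Lambda=\frac{128\kappa}{\varepsilon},\quad t_i=\frac{4^{1-i}\delta K}{32\Lambda},\quad D_i=\lfloor2^i\Lambda t_i\rfloor.\tag{7}$$

Draw steps $u_0,u_1,\dots$ uniformly from the integers in $[1,4N]$ that are coprime to $2N$. Draw shifts $b_1,b_2,\dots$ uniformly modulo $2N$. All draws are independent. The samples are taken on one *long progression*,

$$2n+1=u_0(2j+1),\qquad 0\le j<B,\tag{8}$$

and, for every $i\ge1$ with $t_i\ge1$, on a *short progression*,

$$n=b_i+u_ij,\qquad 0\le j\le3D_i.\tag{9}$$

For these $i$ we have $3D_i+1\le4\cdot2^i\Lambda t_i=2^{-i}\delta K/2$. The total number of samples is thus at most $(1+\delta)K$.

The next two examples are DCT versions of known obstructions [2]–[4]. They show why the pattern is both structured and random.

*Example 1 (uniformly random positions):* Let $K$ divide $N$, and let $\mathbf K=\{0,N/K,\dots,(K-1)N/K\}$. Group the positions $n$ by their residue modulo $2K$, identifying $n$ with $-1-n$. This gives $K$ classes of size $N/K$. The signals supported on $\mathbf K$ are exactly those that are constant on each class. Hence every class must be sampled on $\mathcal G$.

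A uniformly random $M$-element set misses a given class with probability

$$p_0=\prod_{i=0}^{M-1}\Big(1-\frac{N/K}{N-i}\Big).$$

By negative association [15], it meets all classes with probability at most $(1-p_0)^K$. If $K\to\infty$, $M=o(N)$, and $M\le0.99K\ln K$, then $p_0\ge K^{-0.99-o(1)}$, and this probability tends to zero.

*Example 2 (fixed positions):* For a fixed $M$-element set with $M<N$, choose $k$ such that $\alpha=\sum_{n\in\mathbf M}\phi_k^2(n)\le M/N$. Let $x$ equal zero on $\mathbf M$ and $\phi_k$ elsewhere. Then $X(k)=\|x\|_2^2=1-\alpha$, so $E_r\le\alpha(1-\alpha)$ for any $\mathbf K$ containing $k$. The signals $x$ and $-x$ have the same samples, so the error is at least $(1-\alpha)^2$ for one of them. Therefore $C\ge(N-M)/M$.

### A. Lower Bound for All Strategies

*Lemma 1:* Fix a strategy, a set $\mathbf K$, and an event $\mathcal G$. Let the tail coefficients be independent standard Gaussian variables. Assume that some estimator has mean square error at most $C(N-K)$, conditionally on $\mathcal G$, for every $\mathbf X_T$. Then

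$$\mathbb E\{\tau\mid\mathcal G\}\le K+C(N-K).\tag{10}$$

*Proof:* Give $\mathbf X_T$ independent centered Gaussian entries of variance $v$. For fixed $\mathbf M$, the covariance of $\mathbf y$ is $\mathbf I+(v-1)\mathbf A_{MK}\mathbf A_{MK}^T$. The smallest possible mean square error is the trace of the posterior covariance,

$$\sum_\lambda\Big(v-\frac{v^2\lambda}{1+(v-1)\lambda}\Big)=\sum_\lambda\frac{v(1-\lambda)}{1-\lambda+v\lambda},$$

where $\lambda\in[0,1]$ runs over the eigenvalues of $\mathbf A_{MK}^T\mathbf A_{MK}$. This increases to $\tau-K$ as $v\to\infty$. Monotone convergence gives (10). ∎

*Theorem 2:* Assume that $K\le M<N$ and $0\le\varepsilon<1$. If a strategy with budget $M$ has error factor $C$ at level $\varepsilon$, then

$$C\ge\frac{K(N-M-\varepsilon N)}{(M-K+1)(N-K)}.\tag{11}$$

This holds even if (4) is required only on average over white Gaussian tails.

*Proof:* Independently of the strategy, draw $\mathbf K$ uniformly, and then draw $k$ uniformly from $\mathbf K$. Let $d$ be the distance of column $k$ from the span of the other columns of $\mathbf A_{MK}$. The corresponding diagonal entry of the inverse Gram matrix is $d^{-2}$. By Lemma 1,

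$$K\,\mathbb E\{d^{-2}\mid\mathcal G\}\le K+C(N-K).$$

In particular, the columns are almost surely independent on $\mathcal G$.

Now fix $\mathbf M$ and a set $\mathbf K\setminus\{k\}$ whose columns are independent. Since the rows of the full matrix are orthonormal, the squared distances of all $N$ columns from this span sum to $|\mathbf M|-K+1$. The index $k$ is uniform over $N-K+1$ candidates. Hence

$$\mathbb E\{d^2\mid\mathcal G\}\le\frac{M-K+1}{(1-\varepsilon)(N-K+1)}.$$

Jensen's inequality now gives

$$K+C(N-K)\ge K(1-\varepsilon)\frac{N-K+1}{M-K+1},$$

which implies (11). ∎

The ratio $(N-K+1)/(M-K+1)$ is familiar from volume sampling [16], and its limit appears in the study of random subframes [17]. At $\varepsilon=0$, the bound (11) is at least $f(M)$. Thus (1) cannot be lowered for all supports at once.

*Corollary 1:* Fix $0<\varepsilon\le1/4$. Let $K\to\infty$, with $K\le M\le N/2$ and $\kappa$ bounded. A bounded error factor at level $\varepsilon$ is attainable for all large $K$ if and only if $\liminf M/K>1$.

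*Proof:* Sufficiency is Theorem 1. Necessity follows from (11), which gives $C\ge K/(4(M-K+1))$. ∎

### B. Other Fourier Bases

*Corollary 2:* Theorem 1 also holds, with at most $(1+\delta)K$ complex samples, in the following two settings:

1. The DFT of length $N$, with $\kappa=N/\varphi(N)$.
2. Any $K$ given Fourier coefficients of a function in $L^2([0,1)^d)$, with $\kappa=1$ in every dimension $d$.

The changes needed in the proof are listed at the end of Appendix A.

## IV. Nonsparse Signal Reconstruction with Large Oversampling

We next recover the constant in (1). The DCT basis functions do not have constant modulus, so the relevant quantity is the weighted energy

$$\mathcal E(z)=\frac NK\sum_{n=0}^{N-1}z^2(n)\,\ell(n),\qquad \ell(n)=\sum_{k\in\mathbf K}\phi_k^2(n).\tag{12}$$

We always have $\mathcal E(z)\le2\|z\|_2^2$. For a white tail with coefficient variance $\sigma_r^2$, we have $\mathbb E\{r^2(n)\}=\sigma_r^2(1-\ell(n))$. Since $\sum\ell(n)=K$ and $\sum\ell^2(n)\ge K^2/N$, it follows that

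$$\mathbb E\{\mathcal E(r)\}\le(N-K)\sigma_r^2=\mathbb E\{E_r\}.\tag{13}$$

*Theorem 3:* Assume that $M_*=\min\{M,N-M\}\ge64K$ and $0<\varepsilon\le1/2$. Put $\beta=\sqrt{K/M_*}$. There is a strategy with budget $M$ with the following property. For every $\mathbf K$, there are a linear estimator and an event $\mathcal G$ of probability at least $1-\varepsilon$ such that, for every $x$,

$$\mathbb E\{\|\mathbf X_K-\mathbf X_T\|_2^2\mid\mathcal G\}\le f(M)\big[\mathcal E(r)+C'\beta E_r\big].\tag{14}$$

The constant $C'$ depends only on $\varepsilon$ and $\kappa$.

*Proof:* We first describe a correction step. Given estimates on $\mathbf K$, let $z$ be $x$ minus the estimated components. Draw a fresh uniform set $\mathbf M'$ of size $M'$, and add

$$\frac N{M'}\sum_{n\in\mathbf M'}z(n)\phi_k(n)$$

to the estimate of $X(k)$. The result is unbiased. By the variance formula for sampling without replacement, which also underlies [1], its total mean square error is

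$$\frac{N-M'}{M'(N-1)}\sum_{k\in\mathbf K}\Big[N\sum_nz^2(n)\phi_k^2(n)-\Big(\sum_nz(n)\phi_k(n)\Big)^2\Big]\le f(M')\,\mathcal E(z).\tag{15}$$

Start from Theorem 1 with $\delta=1/2$. Call its error factor $C_1$, and condition on its event $\mathcal G$. Apply two correction steps, of sizes $M_1=\lceil\beta M_*\rceil$ and $M_2=M-M_1-2K$. At most $M$ samples are used in total.

The error signal $e_1$ after the first step has zero mean. Since $f(M_1)\le K/M_1\le\beta$, (15) gives $\mathbb E\|e_1\|_2^2\le2\beta(1+C_1)E_r$. The final error is therefore at most

$$f(M_2)\,\mathbb E\{\mathcal E(r-e_1)\}\le f(M_2)\big[\mathcal E(r)+4\beta(1+C_1)E_r\big].$$

Finally, $\beta\le1/8$ and $M-M_2\le\beta M_*+3K\le2\beta M_*$. Hence

$$\frac{f(M_2)}{f(M)}\le\frac{1+2\beta}{1-2\beta}\le1+6\beta.$$

This yields (14) with $C'=19+7C_1$. ∎

For white tails, (13) and (14) give formula (1) as an upper bound, up to the factor $1+C'\beta$. For fixed $\varepsilon$ and bounded $\kappa$, this factor tends to one however slowly $M_*/K$ grows. By Theorem 2, no strategy can improve (1) for all supports by more than the factor $1-\varepsilon N/(N-M)$.

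## V. Least Squares and Additive Noise

For white disturbances, the ordinary estimate (3) can replace the special estimators used above.

*Corollary 3:* Assume a white tail with coefficient variance $\sigma_r^2$, and zero-mean white sample noise of variance $\sigma^2$. Assume that they are mutually uncorrelated and independent of the sampling. For every $\mathbf K$, the mean square error of (3), conditionally on $\mathcal G$, is at most

$$C\big[(N-K)\sigma_r^2+N\sigma^2\big]\tag{16}$$

under the assumptions and strategy of Theorem 1. Under those of Theorem 3, it is at most

$$(1+C'\beta)\Big[f(M)(N-K)\sigma_r^2+\frac KMN\sigma^2\Big].\tag{17}$$

*Proof:* The disturbance in $\mathbf y$ has covariance $\sigma_r^2(\mathbf I-\mathbf A_{MK}\mathbf A_{MK}^T)+\sigma^2\mathbf I$. For fixed $\mathbf M$, the error of (3) is therefore $(\tau-K)\sigma_r^2+\tau\sigma^2$. Apply Lemma 1 with the constants $C$ and $(1+C'\beta)f(M)$, respectively. For (17), also use $K+f(M)(N-K)\le KN/M$. ∎

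The bracket in (17) is the noisy-signal formula [1, Eq. (23)].

## VI. Conclusion

For lengths with bounded $N/\varphi(N)$ and a fixed small failure probability, support-independent sampling estimates $K$ given DCT coefficients stably at every rate above one sample per coefficient. For $M\le N/2$ and $K\to\infty$, it cannot do so at rate one. With large oversampling and white tails, it asymptotically achieves the error formula of [1] for every support.

The results require that the sample positions can be designed, and they do not address detection of the support. The constant (6) is far too large to predict performance at practical block lengths. The best error factor lies between order $1/\delta$ and $\exp(\delta^{-O(1)})$, and we do not determine it.

## Appendix A
## Proof of Theorem 1

**Exponential form.** Write $e(t)=\exp(2\pi\mathrm it)$, and let $\|t\|$ be the distance from $t$ to the nearest integer. Formula (2) becomes

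$$x(n)=\sum_{l\bmod2N}c_l\,e\Big(\frac{ln}{2N}\Big),$$

where $c_0=X(0)/\sqrt N$, $c_N=0$, and $c_{\pm k}=X(k)\,e(\pm k/4N)/\sqrt{2N}$ for $0<k<N$.

Put $S=\mathbf K\cup(-\mathbf K)$ and $s=|S|$, so that $K\le s\le2K$. Put $\rho=\sum_{l\notin S}|c_l|^2=E_r/N$. The map $\mathbf X_T\mapsto\sqrt N(c_l)_{l\in S}$ is a real-linear isometry. Orthogonal projection onto its range turns any estimates $\hat c_l$ into a real vector $\mathbf X_K$ with

$$\|\mathbf X_K-\mathbf X_T\|_2^2\le N\sum_{l\in S}|\hat c_l-c_l|^2.$$

It is therefore enough to bound the conditional mean of the last sum by $C\rho$.

For a step $u$, the *node* of $l$ is $\omega_l=ul/2N$ modulo one. Distinct indices have distinct nodes, and we identify indices with their nodes.

A *filter of order $D$* is a function $h(\omega)=\sum_{j=0}^Dh_je(j\omega)$. Orders add when filters are multiplied. For any signal $z(n)=\sum_ld_l\,e(ln/2N)$,

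$$e\Big(-\frac{kb}{2N}\Big)\sum_jh_j\,z(b+uj)=\sum_ld_l\,h(\omega_l)\,e\Big(\frac{(l-k)b}{2N}\Big).\tag{18}$$

We also use the unit vectors $\mathbf v_D(\omega)=(D+1)^{-1/2}(e(j\omega))_{j=0}^D$ and the kernel $F_D(\omega)=|\langle\mathbf v_D(\omega),\mathbf v_D(0)\rangle|^2$. The kernel satisfies

$$\int_0^1F_D=\frac1{D+1},\qquad F_D(\omega)\le\min\Big\{1,\frac1{4(D+1)^2\|\omega\|^2}\Big\}.$$

By mirror symmetry, the $B$ samples (8) supply the $2B$ values $x(n_j)$, where

$$n_j=b_0+u_0j,\qquad b_0=\frac{u_0-1}2-u_0B,\qquad 0\le j<2B.$$

Indeed, $2n_j+1=u_0(2j+1-2B)$. Filters of order up to $2B-1$ can thus be applied to the long progression.

**Random steps.** All the information needed about the steps follows from one count.

*Lemma 2:* Let $u$ be a random step as in Section III. For $k\not\equiv l\pmod{2N}$ and $t>0$,

$$\Pr\{\|\omega_k-\omega_l\|\le t\}\le2\kappa t,\qquad \mathbb E\{F_D(\omega_k-\omega_l)\}\le\frac{2\kappa}{D+1}.\tag{19}$$

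If $\nu(\omega)$ counts the nodes of $S$ in the arc $[\omega,\omega+w]$, where $0<w<1$, then

$$\mathbb E\int_0^1(\nu(\omega)-sw)^2\,d\omega\le2\kappa sw.\tag{20}$$

On the long progression,

$$\mathbb E\sum_{j=0}^{2B-1}|r(n_j)|^2\le2\kappa B\rho.\tag{21}$$

*Proof:* For $Q\in\{2N,4N\}$, any residue $\xi$, and any $J>0$,

$$\mathbb E\,\#\{j:\ 0<|j|\le J,\ uj\equiv\xi\ (\mathrm{mod}\ Q)\}\le\frac{2\kappa J}Q.\tag{22}$$

To see this, put $g=\gcd(\xi,Q)$. Only integers with $\gcd(j,Q)=g$ can contribute, and there are at most $2J/g$ of them. For each one, $uj$ is uniform over $\varphi(Q/g)\ge Q/(g\kappa)$ residues.

If $\|\omega_k-\omega_l\|\le t$, then $u^{-1}j\equiv k-l\pmod{2N}$ for some $0<|j|\le2Nt$. The inverse $u^{-1}$ has the same distribution as $u$, so (22) gives the first part of (19). It follows that

$$\Pr\{F_D(\omega_k-\omega_l)>y\}\le\frac{\kappa}{(D+1)\sqrt y}.$$

Integration over $0<y<1$ gives the second part.

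Next, let $\hat S(\xi)=\sum_{l\in S}e(l\xi/2N)$. Parseval's identity gives $\sum_{\xi\bmod 2N}|\hat S(\xi)|^2=2Ns$. By (22),

$$\mathbb E\sum_{0<|j|\le J}|\hat S(uj)|^2\le2\kappa Js.$$

The Fourier series of $\nu$ gives

$$\int_0^1(\nu-sw)^2=\sum_{j\ne0}\frac{\sin^2(\pi jw)}{\pi^2j^2}|\hat S(uj)|^2\le\int_0^{w^2}\sum_{0<|j|\le1/(\pi\sqrt y)}|\hat S(uj)|^2\,dy.$$

The expectation of the right side is at most $4\kappa sw/\pi$, which proves (20).

Finally, apply (22) with $Q=4N$, $\xi=2n+1$, and $J=2B$. Each residue $n$ modulo $2N$ occurs among the $n_j$ at most $\kappa B/N$ times on average. Since $\sum_{n\bmod2N}|r(n)|^2=2N\rho$, (21) follows. ∎

**Two kinds of filters.** Nodes are *$\Delta$-separated* if their pairwise distances on the circle are at least $\Delta$. We use the two-sided large sieve inequality, which follows from the Hilbert inequality of Montgomery and Vaughan [18] (see also [19]). It states that, for $\Delta$-separated nodes, every eigenvalue $\lambda$ of the Gram matrix of the vectors $\mathbf v_D(\omega)$ satisfies

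$$|\lambda-1|\le\frac1{(D+1)\Delta}.\tag{23}$$

*Lemma 3:* Let $V$ be a $\Delta$-separated set of nodes.

(a) Assume that $(D+1)\Delta\ge1+\theta$, with $\theta>0$. Each node of $V$ has a filter $h$ of order $D$ that equals one at that node, vanishes on the rest of $V$, and satisfies $\|h\|_\infty^2\le(1+\theta)/\theta$.

(b) Let $Z$ be any finite set of nodes, and let $D\ge0$. All but at most

$$2|Z|\Big(1+\frac1{(D+1)\Delta}\Big)$$

nodes of $V$ have a filter $h$ of order $D$ that equals one at that node, vanishes on $Z$, and satisfies $\|h\|_\infty^2\le2$.

*Proof:* Any vector $\mathbf g$ defines a filter $h(\omega)=\langle\mathbf v_D(\omega),\mathbf g\rangle$ with $\|h\|_\infty\le\|\mathbf g\|_2$.

For (a), take $\mathbf g$ from the dual basis of $\{\mathbf v_D(\omega)\}_{\omega\in V}$ in its span. Its squared norm is a diagonal entry of the inverse Gram matrix. By (23), this is at most $(1+\theta)/\theta$.

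For (b), let $\Pi$ be the orthogonal projection onto the span of $\{\mathbf v_D(\omega)\}_{\omega\in Z}$. Its rank is at most $|Z|$, so (23) gives

$$\sum_{\omega\in V}\|\Pi\mathbf v_D(\omega)\|_2^2\le|Z|\Big(1+\frac1{(D+1)\Delta}\Big).$$

Discard the nodes whose term exceeds $1/2$. For any other node $\omega$, put $\mathbf q=(\mathbf I-\Pi)\mathbf v_D(\omega)$ and take $\mathbf g=\mathbf q/\|\mathbf q\|_2^2$. ∎

Part (b) requires no separation within $Z$. This allows crowded nodes to be cancelled exactly, whatever their amplitudes.

**The long progression.** The next lemma isolates almost all nodes with filters whose order is barely larger than the number of nodes.

*Lemma 4:* Let $0<\theta\le1/8$ and $0<\gamma\le1$. Put

$$\eta=\frac\gamma{4\kappa},\qquad m=\Big\lceil\frac{96\kappa^2}{\theta^4\gamma^2}\Big\rceil,$$

and assume that $s\ge2m/\theta$. There is a set $R\subseteq S$, determined by $S$ and $u$, with $\mathbb E|S\setminus R|\le\gamma s$. Each $k\in R$ has a filter $h_k$ of order at most $(1+8\theta)s$ that equals one at $\omega_k$ and vanishes at all other nodes of $S$. For every finite sequence $(y_j)$, the coefficients $h_{kj}$ of these filters satisfy

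$$\sum_{k\in R}\Big|\sum_jh_{kj}y_j\Big|^2\le\frac Hs\sum_j|y_j|^2,\tag{24}$$

where $H$ is nonrandom and $\ln H=O(m\ln m)$.

*Proof:* *Step 1: few nodes are crowded.* Put $w=m/((1+\theta)^2s)<1/2$. Call a node *crowded* if it lies in a closed arc of length $w$ that contains more than $m$ nodes of $S$. Let $Z$ be the set of crowded nodes.

Let $\nu(\omega)$ count the nodes in $[\omega,\omega+(1+\theta)w]$. Its average over $\omega$ is $\bar\nu=m/(1+\theta)$. For each crowded node, there is a set of $\omega$ of measure at least $\theta w$ on which that node is counted and $\nu(\omega)>m$. The function $y/(y-\bar\nu)^2$ decreases for $y>\bar\nu$, so

$$\theta w|Z|\le\int_{\nu>m}\nu\le\frac m{(m-\bar\nu)^2}\int_0^1(\nu-\bar\nu)^2.$$

Using (20) and $m-\bar\nu=\theta\bar\nu$, we obtain

$$\mathbb E|Z|\le\frac{2\kappa(1+\theta)^3s}{\theta^3m}\le\frac{3\kappa s}{\theta^3m}.$$

*Step 2: cancelling the crowded nodes.* Let $V$ consist of the nodes of $S$ with no other node of $S$ within distance $\eta/s$. By (19), $\mathbb E|S\setminus V|\le2\kappa\eta s$.

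Apply Lemma 3(b) to $V$ and $Z$, with $\Delta=\eta/s$ and $D=\lfloor\theta s\rfloor$. There are at most $4|Z|/(\theta\eta)$ exceptions. Let $R$ be the rest of $V$. Then

$$\mathbb E|S\setminus R|\le2\kappa\eta s+\frac{12\kappa s}{\theta^4\eta m}\le\gamma s.$$

Each $k\in R$ has a filter of order $D$ that equals one at $\omega_k$, vanishes on $Z$, and is bounded by $\sqrt2$.

*Step 3: cancelling the distant uncrowded nodes.* Fix $k\in R$. Every closed arc of length $w$ contains at most $m$ uncrowded nodes. List the uncrowded nodes of the arc $(\omega_k+w,\ \omega_k+1-w)$ in order, and split them into $m$ classes by their index modulo $m$. Each class, together with $\omega_k$, is $w$-separated.

Apply Lemma 3(a) to each class together with $\omega_k$, using order $\lfloor(1+\theta)/w\rfloor$. The product of the $m$ filters equals one at $\omega_k$ and vanishes on all the classes. Its order is at most $(1+\theta)^3s$, and it is bounded by $(2/\theta)^{m/2}$.

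*Step 4: cancelling the nearby uncrowded nodes.* At most $2m$ nodes $\omega_l\ne\omega_k$ remain, and they satisfy $\eta/s<\|\omega_k-\omega_l\|\le w$. Put $p=\lfloor\theta s/(2m)\rfloor\ge\theta s/(4m)$. For each remaining node, use the filter

$$\frac{1-e(p(\omega-\omega_l))}{1-e(p(\omega_k-\omega_l))}.$$

Since $pw\le1/2$, the denominator has modulus at least $4p\|\omega_k-\omega_l\|\ge\theta\eta/m$. The product of these filters has order at most $\theta s$ and is bounded by $(2m/(\theta\eta))^{2m}$.

*Step 5: localization.* Let $h_k$ be the product of the filters from Steps 2–4 and $\langle\mathbf v_D(\omega),\mathbf v_D(\omega_k)\rangle^2$. It has the required values on $S$. Its order is at most $(1+\theta)^3s+4\theta s\le(1+8\theta)s$, and

$$|h_k(\omega)|\le H_0F_D(\omega-\omega_k),\qquad H_0=\sqrt2\Big(\frac2\theta\Big)^{m/2}\Big(\frac{2m}{\theta\eta}\Big)^{2m}.$$

With $Y(\omega)=\sum_jy_je(-j\omega)$, the Cauchy–Schwarz inequality gives

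$$\Big|\sum_jh_{kj}y_j\Big|^2=\Big|\int_0^1h_kY\Big|^2\le\frac{H_0^2}{D+1}\int_0^1F_D(\omega-\omega_k)|Y(\omega)|^2\,d\omega.$$

By (23), $\sum_{k\in R}F_D(\omega-\omega_k)\le2/(\theta\eta)$ for every $\omega$. Summing over $k$ proves (24) with $H=2H_0^2/(\theta^2\eta)$. Since $1/\theta\le m$ and $1/\eta\le m$, we have $\ln H=O(m\ln m)$. ∎

**The short progressions.** These deal with the few nodes left over.

*Lemma 5:* Fix a set $S'$ of indices and a signal $z(n)=\sum_ld_l\,e(ln/2N)$. Let $u$ and $b$ be an independent random step and shift. There is a set $R'\subseteq S'$, determined by $S'$, $D$, and $u$, and there are estimates $\hat d_k$, $k\in R'$, linear in the values $z(b+uj)$, $0\le j\le3D$, such that

$$\mathbb E|S'\setminus R'|\le\frac{16\kappa|S'|^2}{D+1},\qquad \mathbb E\sum_{k\in R'}|\hat d_k-d_k|^2\le\frac{8\kappa|S'|}{D+1}\sum_{l\notin S'}|d_l|^2.\tag{25}$$

*Proof:* Put $\Delta=2/(D+1)$. Let $Z$ consist of the nodes of $S'$ that have another node of $S'$ within distance $\Delta$. By (19), $\mathbb E|Z|\le4\kappa|S'|^2/(D+1)$.

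Apply both parts of Lemma 3 to $V=S'\setminus Z$, with $\theta=1$. Part (b) has at most $3|Z|$ exceptions. Let $R'$ be the rest of $V$. Then $|S'\setminus R'|\le4|Z|$, which gives the first bound.

For $k\in R'$, multiply the two filters together and by $\langle\mathbf v_D(\omega),\mathbf v_D(\omega_k)\rangle$. The product $h_k$ has order $3D$, equals one at $\omega_k$, and vanishes on the rest of $S'$. It satisfies $|h_k(\omega)|^2\le4F_D(\omega-\omega_k)$.

Define $\hat d_k$ as the left side of (18) for this filter. The filter does not depend on $b$, so averaging over $b$ gives

$$\mathbb E_b|\hat d_k-d_k|^2=\sum_{l\notin S'}|d_l|^2|h_k(\omega_l)|^2\le4\sum_{l\notin S'}|d_l|^2F_D(\omega_l-\omega_k).$$

Sum the last expression over all $k\in S'$ and apply (19). ∎

**Assembling the estimates.** Take $\theta=\delta/32$ and $\gamma=\delta\varepsilon/(128\Lambda)$ in Lemma 4. Put $K_0=2m/\theta=O(\kappa^4\delta^{-7}\varepsilon^{-4})$.

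*The case $K\ge K_0$:* Here $s\ge K_0$ and $\delta K\ge64$. Hence $(1+8\theta)s\le2K+\delta K/2\le2B-1$, and the filters of Lemma 4 fit on the long progression. For $k\in R$, define

$$\hat c_k=e\Big(-\frac{kb_0}{2N}\Big)\sum_jh_{kj}\,x(n_j)=c_k+e\Big(-\frac{kb_0}{2N}\Big)\sum_jh_{kj}\,r(n_j).$$

By (24), (21), and $B\le5s/4$,

$$\mathbb E\sum_{k\in R}|\hat c_k-c_k|^2\le3\kappa H\rho.\tag{26}$$

Let $S_1=S\setminus R$. In round $i$, the set of indices not yet estimated is $S_i$. Subtract all components estimated so far from $x$. Apply Lemma 5 to this residual, with $S'=S_i$ and the $i$th short progression, and put $S_{i+1}=S_i\setminus R'$. The residual has coefficients $c_l$ on $S_i$. Its coefficient energy outside $S_i$ is

$$W_i=\rho+\sum_{l\in S\setminus S_i}|\hat c_l-c_l|^2.$$

Let $\mathcal G_i$ be the event that $|S_j|\le t_j$ for all $1\le j\le i$. It depends only on $\mathbf K$ and the steps. Markov's inequality gives $\Pr(\mathcal G_1^c)\le2\gamma K/t_1=\varepsilon/2$.

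The draws of round $i$ are independent of all earlier draws, and $D_i+1\ge2^i\Lambda t_i$. Conditioning on the earlier draws and using (25), we obtain

$$\Pr(\mathcal G_i\setminus\mathcal G_{i+1})\le\frac{16\kappa t_i^2}{2^i\Lambda t_i\,t_{i+1}}=\frac{\varepsilon}{2^{i+1}},$$

$$\mathbb E\{1_{\mathcal G_{i+1}}W_{i+1}\}\le\Big(1+\frac{8\kappa}{2^i\Lambda}\Big)\mathbb E\{1_{\mathcal G_i}W_i\}.$$

Let $i_*$ be the first index with $t_{i_*}<1$, and put $\mathcal G=\mathcal G_{i_*}$. Then $\Pr(\mathcal G)\ge1-\varepsilon\ge1/2$, and $S_{i_*}$ is empty on $\mathcal G$. The product of the growth factors is at most $\exp(\varepsilon/16)\le2$. With (26), this gives

$$\mathbb E\Big\{\sum_{l\in S}|\hat c_l-c_l|^2\ \Big|\ \mathcal G\Big\}\le4(1+3\kappa H)\rho.$$

*The case $K<K_0$:* Only the long progression is used. Let $\mathcal G$ be the event that the nodes of $S$ are $\Delta$-separated, where $\Delta=\varepsilon/(8\kappa K^2)$. By (19), $\Pr(\mathcal G)\ge1-\varepsilon$. The Lagrange filters

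$$h_k(\omega)=\prod_{l\in S\setminus\{k\}}\frac{e(\omega)-e(\omega_l)}{e(\omega_k)-e(\omega_l)}$$

have order $s-1\le2B-1$. On $\mathcal G$ they are bounded by $(2\Delta)^{-2K}$, and so are the Euclidean norms of their coefficient vectors. The Cauchy–Schwarz inequality and (21) bound the conditional mean square error by $8\kappa KB(2\Delta)^{-4K}\rho$.

In both cases $\ln C=O\big(K_0\ln(\kappa/(\delta\varepsilon))\big)$, which proves (6). ∎

**Proof of Corollary 2.** In both settings, $S$ is the given set of $s=K$ frequencies. The long progression is $b_0+u_0j$, $0\le j<B$, with an independent uniform shift $b_0$. Each of its points is uniformly distributed, so (21) is replaced by $\mathbb E\sum_j|r(b_0+u_0j)|^2=B\rho$.

The filters still fit. For $K\ge K_0$ we have $(1+8\theta)K\le B-1$, and for $K<K_0$ the Lagrange filters have order $K-1\le B-1$.

For the DFT, the steps are uniform units modulo $N$, the shifts are uniform modulo $N$, and $\omega_l=ul/N$. The count (22) holds with $Q=N$ and $\kappa=N/\varphi(N)$. It gives (19) and (20) as before.

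For $[0,1)^d$ with addition modulo one, the steps and shifts are uniform, and $\omega_l=l\cdot u$ for $l\in\mathbb Z^d$. The difference of any two distinct nodes is uniform modulo one. Hence $\mathbb E|\sum_{l\in S}e(j\omega_l)|^2=s$ for $j\ne0$, and (19) and (20) hold with $\kappa=1$. The average over $b$ in Lemma 5 is Parseval's identity in $L^2$. The remaining steps are unchanged. ∎

## Appendix B
## Reconstruction Algorithm

The inputs are the samples on (8) and (9), the random draws, and the set $\mathbf K$. For $K\ge K_0$, the estimator of Theorem 1 proceeds as follows.

1. Form the nodes $u_0l/2N$ for $l\in S$, and construct the filters of Lemma 4.
2. Apply these filters to the mirrored long progression to estimate $c_k$ for $k\in R$.
3. For each short progression in turn, subtract the components already estimated from its samples. Estimate further coefficients by Lemma 5.
4. If any index of $S$ is left, report failure. Otherwise, project onto real DCT coefficients and return $\mathbf X_K$.

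For $K<K_0$, Steps 1–3 are replaced by the Lagrange filters. Under the assumptions of Corollary 3, the whole procedure may be replaced by the least squares estimate (3).

## References

[1] L. Stanković and M. Brajović, "Analysis of the reconstruction of sparse signals in the DCT domain applied to audio signals," *IEEE/ACM Trans. Audio, Speech, Lang. Process.*, vol. 26, 2018.

[2] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] M. Kapralov, "Sample efficient estimation and recovery in sparse FFT via isolation on average," *Proc. FOCS*, 2017, arXiv:1708.04544.

[4] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[5] X. Chen and E. Price, "Active regression via linear-sample sparsification," *Proc. COLT*, 2019, arXiv:1711.10051.

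[6] Y. Gao, Z. Song, B. Sun, O. Weinstein, and R. Zhang, "Improved reconstruction for Fourier-sparse signals," arXiv:2205.00658.

[7] M. Dolbeault and M. A. Chkifa, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435.

[8] E. Price, "Efficient sketches for the set query problem," *Proc. SODA*, 2011.

[9] L. Kämmerer, "Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform," *Appl. Comput. Harmon. Anal.*, vol. 47, 2019.

[10] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[11] B. Matei and Y. Meyer, "Simple quasicrystals are sets of stable sampling," *Complex Var. Elliptic Equ.*, vol. 55, 2010.

[12] A. C. Gilbert, S. Muthukrishnan, and M. Strauss, "Improved time bounds for near-optimal sparse Fourier representations," *Proc. SPIE Wavelets XI*, 2005.

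[13] N. Alon and Y. Peres, "Uniform dilations," *Geom. Funct. Anal.*, vol. 2, 1992.

[14] V. Komornik and P. Loreti, *Fourier Series in Control Theory*, Springer, 2005.

[15] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[16] M. Dereziński and M. K. Warmuth, "Reverse iterative volume sampling for linear regression," *J. Mach. Learn. Res.*, vol. 19, 2018.

[17] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci.*, vol. 114, 2017.

[18] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, 1974.

[19] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. STOC*, 2015.
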